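# Universal Importance Sampling and Black-Box Quantum Speedup for Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling underlies most classical and quantum algorithms for sparsifying graphs, hypergraphs and other sums of nonnegative functions. So far, each setting has required its own importance scores and its own concentration argument. In this work, we prove that near-optimal scores *always* exist. Suppose that the sums in a class admit $\delta$-sparsifiers with $N/\delta^2$ terms, obtained by any method. Then every sum $F=\sum_{i=1}^m f_i$ has a positive linear functional $\varphi$, independent of how $F$ is split into terms, such that $\widetilde O(N/\varepsilon^2)$ independent samples with probabilities $\varphi(f_i)$ form an $\varepsilon$-sparsifier. We also prove a converse that matches up to logarithmic factors. As an application, every polynomial-time classical algorithm for such sparsifiers yields, as a black box, a quantum algorithm whose running time depends on $m$ only as $\widetilde O(\sqrt m)$. This covers directed hypergraphs and matroid quotients, addressing a question of Liu et al. (2025), as well as sums of arbitrary nonnegative submodular functions.

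## 1. Introduction

Sparsification replaces a sum of many nonnegative functions by a reweighted sum of a few of them, while preserving every value up to a factor $1\pm\varepsilon$. Graph cuts, Laplacian quadratic forms, hypergraph energies, regression losses and values of constraint satisfaction problems (CSPs) are all sums of this kind.

The dominant method is to give each term a score and sample terms independently in proportion to their scores. This method is particularly important for quantum algorithms, since $M$ samples from $m$ terms can be drawn with only $\widetilde O(\sqrt{mM})$ score evaluations (Hamoudi, 2022). Liu et al. (2025) took this route to the first quantum algorithm for hypergraph sparsification. They relied on two ingredients developed for hypergraphs: the leverage scores of Jambulapati et al. (2023b) and a chaining inequality of Lee (2023). They then asked for quantum algorithms in further settings, including directed hypergraphs and quotients of submodular functions.

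One could look for replacements of the two ingredients in one setting after another. However, sparsifiers can also be built from highly correlated choices (Batson et al., 2012), and it is not evident that independent sampling can always keep up. This leads to a more basic question:

> *Whenever small sparsifiers exist, can importance sampling find them? And whenever they can be computed efficiently, is there a quantum speedup?*

We show that both answers are yes, with no geometric or combinatorial assumption on the functions.

**Importance Scores.** Benczúr and Karger (1996) sampled edges by strength, and Spielman and Srivastava (2011) by effective resistance. Lewis weights play the same role for $\ell_1$ subspaces (Talagrand, 1990). For hypergraphs, Jambulapati et al. (2023b) and Lee (2023) obtained nearly linear size from resistances in a suitable underlying graph, and Liu and Zhang (2026) removed the dependence on the rank. Jambulapati et al. (2023a) handled sums of seminorms by averaging each term against a Gibbs measure. Bao et al. (2026) treated general submodular functions with a family of local Gibbs measures.

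The standard general-purpose score is the sensitivity $\sup_x f_i(x)/F(x)$ (Langberg and Schulman, 2010; Feldman and Langberg, 2011). It needs $\widetilde O(\mathfrak S d/\varepsilon^2)$ samples, where $\mathfrak S$ is the total sensitivity and $d$ is a VC-type dimension (Braverman et al., 2016). The product can be a real loss. Bao et al. (2026) give submodular sums on which sensitivity sampling needs $\Omega(n^3)$ samples, although $\widetilde O(n^2)$ terms suffice. Table 1 summarizes these results.

*Table 1. Summary of results on importance sampling.*

| Reference | Class | Scores | Samples |
|---|---|---|---|
| Spielman and Srivastava (2011) | graph energies | effective resistances | $\widetilde O(n/\varepsilon^2)$ |
| Jambulapati et al. (2023b); Lee (2023) | hypergraph energies | hyperedge leverage scores | $\widetilde O(n/\varepsilon^2)$ |
| Jambulapati et al. (2023a) | seminorms | Gibbs averages | $\widetilde O(n/\varepsilon^2)$ |
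| Bao et al. (2026) | submodular functions | local Gibbs weights | $\widetilde O(n^2/\varepsilon^2)$ |
| Braverman et al. (2016) | dimension $d$ | sensitivities | $\widetilde O(\mathfrak S d/\varepsilon^2)$ |
| This work | any class with sparsifiers of size $N/\delta^2$ | a positive linear functional | $\widetilde O(N/\varepsilon^2)$ |

**Main Results.** Let $\mathcal C$ be a class of nonnegative functions that is closed under nonnegative scaling.

**Theorem 1.1** (Informal version of Theorems 3.1 and 3.2). *Suppose that every sum from $\mathcal C$ has a $\delta$-sparsifier with at most $N/\delta^2$ terms, for all $\delta\le 1/2$. For every nonzero sum $F$ and every $\varepsilon\le 1/2$, there is a positive linear functional $\varphi$ with $\varphi(F)=1$ and the following property. For every decomposition $F=\sum_i f_i$ into members of $\mathcal C$, drawing*
$$O\big(N\varepsilon^{-2}\log^{12}(N/\varepsilon)\big)$$
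*independent samples with probabilities $\varphi(f_i)$ yields an $\varepsilon$-sparsifier with probability at least $0.9$.*

The scores can be made concrete. For each decomposition there are $q=\widetilde O(N)$ points $x_1,\dots,x_q$ such that the probabilities $\frac1q\sum_a f_i(x_a)/F(x_a)$ work (Corollary 3.3). The formal statements also cover size bounds other than $N/\delta^2$, and Theorem 3.4 shows that they cannot be improved by more than logarithmic factors.

**Theorem 1.2** (Informal version of Theorem 5.1). *Suppose that a classical algorithm finds the sparsifiers in Theorem 1.1 in polynomial time, and that each term has a $b$-bit description. Then a quantum algorithm finds an $\varepsilon$-sparsifier with $O(N/\varepsilon^2)$ terms of any sum of $m$ terms, in time $\widetilde O(\sqrt m)\cdot\operatorname{poly}(N,b,1/\varepsilon)$.*

Theorem 1.1 is an existence theorem, and we do not give an efficient algorithm for $\varphi$. Theorem 1.2 avoids computing $\varphi$ by sampling from overestimates of it, at a polynomial cost in $N$.

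**Techniques.** Chaining analyses bound a randomly signed sum of sampled terms in terms of the largest score. We derive such a bound from the existence of sparsifiers alone, in two steps.

First, we show that *half* of any list of $k$ terms can be signed at random with error $\widetilde O(\sqrt{N/k})$ relative to the sum of the list. Sparsifiers give small covers of the cube of coefficients. A cover in turn gives a subspace of small codimension on which Gaussian coefficients cause little error. We then damp a few coordinates so that the remaining directions become spread out. A Gaussian vector in these directions has small entries, so a coarser cover suffices in the next round. The two effects cancel, and every round contributes the same error.

Second, we pass from half of every list to *all* of every list with small scores. If no functional worked, the Hahn–Banach theorem would give a distribution over bad lists whose average sum is small at every point. We concatenate many independent lists from this distribution. By independence, the other lists contribute little, on average, at the points that witness the badness of a given list. Hence every half of the concatenation is bad, contradicting the first step.

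For the quantum algorithm, we insert a term into a short random list and use the classical algorithm to certify that the other terms dominate it. This gives overestimates that can be evaluated in superposition.

**Related Works.** The closest general implication from existence to sampling that we know is due to Varadarajan and Xiao (2012), who bound total sensitivity by repeatedly removing coresets. That route retains the dimension factor of sensitivity sampling. Scores that average a term over the domain are familiar in special cases. Effective resistances arise from the Gaussian free field, and Jambulapati et al. (2023a) use the measure proportional to $e^{-F}$.

Several ingredients of our proofs have a history. Talagrand (1990) combined $K$-convexity with a change of density. Projecting a Gaussian vector onto a convex body is a device of Rothvoss (2017), and Dadush et al. (2018) related volumes of convex bodies to Gaussian averages in discrepancy theory. The damping lemma is due to Cohen et al. (2015). Our use of the Hahn–Banach theorem is modeled on Pietsch's domination theorem, and the passage from random signs to sampling follows Rudelson (1999).

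Quantum sparsification began with Apers and de Wolf (2022). It has been extended to tall matrices (Apers and Gribling, 2023), clustering (Xue et al., 2023), hypergraphs (Liu et al., 2025), generalized linear models (Liu and Ji, 2025) and triangle cuts (Jiang and Peng, 2026). Each of these algorithms uses the structure of its class. Our sampling stage follows Liu et al. (2025), and testing a term against a uniform sample goes back to Clarkson (1995) and Cohen et al. (2015).

## 2. Preliminaries

### 2.1. Notation

We write $[k]=\{1,\dots,k\}$. Inequalities between functions are pointwise. The vector $g$ is standard Gaussian, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and $P_V$ is the orthogonal projection onto a subspace $V$. The letters $C,C_0,C_1,\dots$ denote absolute constants that are at least $1$, and $C$ may change between occurrences. The notation $\widetilde O$ hides factors polylogarithmic in $m$, $N$ and $1/\varepsilon$.

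### 2.2. Sparsification of Sums

Let $X$ be any set. A *class* $\mathcal C$ is a set of functions $X\to\mathbb R_{\ge0}$ that is closed under multiplication by nonnegative scalars. Lists of functions may contain repetitions.

**Definition 2.1** (Sparsifier). A *$\delta$-sparsifier* of a list $f_1,\dots,f_m$ with sum $F$ is a vector $w\in\mathbb R^m_{\ge0}$ such that $|\sum_i w_if_i-F|\le\delta F$. Its *size* is the number of nonzero weights.

Hypergraph spectral sparsification is the case where $\mathcal C$ consists of the multiples of the functions $\max_{u,v\in e}(x_u-x_v)^2$.

**Definition 2.2** (Sparsifiable Class). Let $N\ge1$, and let $M\ge2$ be an integer. The class $\mathcal C$ is *$(N,M)$-sparsifiable* if every list of at most $M$ of its members has, for every $\delta\in(0,1/2]$, a $\delta$-sparsifier of size at most $N/\delta^2$. We write $N_{\mathcal C}(M)$ for the least such $N$.

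This number is finite for every class, since a list is a sparsifier of itself.

For a nonzero function $\Phi:X\to\mathbb R_{\ge0}$, put
$$\|h\|_\Phi:=\inf\{a\ge0:\ |h|\le a\Phi\},$$
and let $Y_\Phi$ be the normed space of functions for which this is finite.

**Definition 2.3** (Average). A *$\Phi$-average* is a linear functional $\varphi$ on $Y_\Phi$ such that $\varphi(\Phi)=1$ and $\varphi(h)\ge0$ whenever $h\ge0$.

Every $\Phi$-average satisfies
$$\varphi(h)\le\sup_{x:\,\Phi(x)>0}\frac{h(x)}{\Phi(x)}\le\|h\|_\Phi.\tag{1}$$
If $X$ is finite, the $\Phi$-averages are exactly the maps $h\mapsto\mathbb E_{x\sim\pi}[h(x)/\Phi(x)]$, where $\pi$ is a probability distribution on $\{\Phi>0\}$.

### 2.3. Quantum Computing and Speedup

The input is given by an oracle $\mathcal O_F$ that maps $|i\rangle|0\rangle$ to $|i\rangle|\text{description of }f_i\rangle$. As in Liu et al. (2025), time counts elementary gates, oracle calls and operations on a quantum-read classical-write memory. We use two subroutines. Each can be made to fail with probability at most $m^{-c}$, for any constant $c$.

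**Theorem 2.4** (Quantum Sampling; Hamoudi, 2022). *Given query access to a nonzero $z\in\mathbb R^m_{\ge0}$ and an integer $M\le m$, the algorithm $\mathsf{MultiSample}(z,M)$ returns $M$ independent indices with probabilities proportional to $z_i$, using $\widetilde O(\sqrt{mM})$ queries and time.*

**Theorem 2.5** (Quantum Sum Estimation; Li et al., 2019). *Given query access to $z\in\mathbb R^m_{\ge0}$, the algorithm $\mathsf{SumEstimate}(z,\varepsilon)$ returns $\sum_iz_i$ up to a factor $1\pm\varepsilon$, using $\widetilde O(\sqrt m/\varepsilon)$ queries and time.*

## 3. Importance Scores for Every Sparsifiable Class

In this section $\mathcal C$ is $(N,M)$-sparsifiable, and
$$L:=\lfloor\log_2M\rfloor+1,\qquad \Lambda:=C_0NL^{12},$$
where $C_0$ is a sufficiently large absolute constant.

Our central result is the following inequality. For an arbitrary class, it plays the role that Corollary 2.13 of Lee (2023) plays for hypergraphs.

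**Theorem 3.1** (Universal Score Functional). *For every nonzero $\Phi:X\to\mathbb R_{\ge0}$ there is a $\Phi$-average $\varphi$ with the following property. Let $k\le M$ and $\eta\ge1/M$. If $h_1,\dots,h_k\in\mathcal C$ satisfy $\sum_jh_j\le\Phi$ and $\varphi(h_j)\le\eta$ for all $j$, then*
$$\mathbb E\Big\|\sum_{j=1}^k\sigma_jh_j\Big\|_\Phi\le\sqrt{\Lambda\eta}.$$

The functional is chosen before the list, and one functional serves all lists. The proof is in Appendix B.

Given a list $f_1,\dots,f_m$ and a distribution $p$ on $[m]$ that is positive on the nonzero terms, *importance sampling* draws $i_1,\dots,i_M$ independently from $p$ and returns
$$\widehat F:=\frac1M\sum_{j=1}^M\frac{f_{i_j}}{p_{i_j}}.$$

**Theorem 3.2** (Sampling from Overestimates). *Let $\Phi$ and $\varphi$ be as in Theorem 3.1, and let $f_1,\dots,f_m\in\mathcal C$ have a nonzero sum $F\le\Phi$. Suppose that $z_i\ge\varphi(f_i)$ for all $i$, that $Z\ge\max\{1,\sum_iz_i\}$, and that $M\ge16\Lambda Z$. Then importance sampling with $p_i$ proportional to $z_i$ satisfies*
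$$\mathbb E\|\widehat F-F\|_\Phi\le4\sqrt{\Lambda Z/M}.$$

Theorem 1.1 follows by taking $\Phi=F$, $z_i=\varphi(f_i)$ and $Z=1$, and applying Markov's inequality. More generally, the functional of $\Phi$ works for every sum with $F\le\Phi\le\kappa F$, at the cost of a factor $\kappa$ in the relative error. Thus, like effective resistances, the scores depend only on a constant-factor approximation of the sum.

**Corollary 3.3** (Scores from Few Points). *Let $\varepsilon\le1/2$ and $M\ge6400\Lambda/\varepsilon^2$. For every list $f_1,\dots,f_m\in\mathcal C$ with nonzero sum $F$, there are $q=\lceil16\Lambda\ln(2m)\rceil$ points $x_1,\dots,x_q\in\{F>0\}$ such that importance sampling with*
$$p_i=\frac1q\sum_{a=1}^q\frac{f_i(x_a)}{F(x_a)}$$
*yields an $\varepsilon$-sparsifier with probability at least $0.9$.*

To state the converse, define the optimal error of importance sampling by
$$\operatorname{err}_{\mathcal C}(M):=\sup_{f_1,\dots,f_m\in\mathcal C}\ \inf_p\ \mathbb E\|\widehat F-F\|_F,$$
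where the supremum is over finite lists with nonzero sum.

**Theorem 3.4** (Optimal Error of Importance Sampling). *Let $\mathcal C$ be any class, and let $N=N_{\mathcal C}(M)$. Then*
$$\operatorname{err}_{\mathcal C}(M)\ \ge\ \frac1{120}\sqrt{\frac NM}-\frac1{\sqrt M}.$$
*If $M\ge16\Lambda$, then also $\operatorname{err}_{\mathcal C}(M)\le CL^6\sqrt{N/M}$.*

These three statements are proved in Appendix C.

## 4. Quantum Algorithm for Score Overestimates

By (1), any upper bound on $\|f_i\|_F$ is a valid overestimate in Theorem 3.2. We now obtain such bounds from a classical algorithm without looking inside it.

**Definition 4.1** (Classical Sparsification Algorithm). Let $\mathcal C$ be $(N,m)$-sparsifiable. A *sparsification algorithm* $\mathcal A$ receives a weighted list of at most $m$ terms and an accuracy $\delta\le1/2$. With probability at least $1-10^{-4}/N$, it returns a $\delta$-sparsifier of size at most $N/\delta^2$. We write $T(k,\delta)$ for its cost on lists of at most $k$ terms with $O(\log m)$-bit weights. The cost is the size of a uniform Boolean circuit, including its input.

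If $\mathcal A$ uses an oracle, such as a value or rank oracle, we assume quantum access to that oracle.

The following classical procedure identifies terms that are dominated by the rest of a list.

> **$\mathsf{Certify}(h_1,\dots,h_k)$.** Start with $R=[k]$. Run $\mathcal A$ on $(h_j)_{j\in R}$ with accuracy $1/2$, obtaining weights $w$. If some $j\in R$ has $w_j\ge3$, remove one such $j$ from $R$ and repeat. Otherwise return $I=\operatorname{supp}(w)$. If $R$ becomes empty, or if $|I|>4N$, return $I=\emptyset$ instead.

A *test drawn from $U\subseteq[m]$* consists of a uniform position $j\in[k]$, independent uniform elements of $U$ for the other $k-1$ positions, and the random bits for $\mathsf{Certify}$. An index $i$ *fails* the test if, when $f_i$ is placed at position $j$, the returned set $I$ contains $j$. Once a test is stored, its outcome is a deterministic function of the description of $f_i$. It can therefore be evaluated reversibly.

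> **Algorithm 1.** Quantum Score Overestimates $\mathsf{QSO}(\mathcal O_F,\mathcal A)$
>
> 1. Set $k=\lceil128N\rceil$, $r=\lceil128\ln(2m)\rceil$ and $U_1=[m]$.
> 2. For $t=1,\dots,\lfloor\log_4m\rfloor+1$:
>    - Set $a_t\leftarrow\mathsf{SumEstimate}(1_{U_t},1/2)$. If $a_t=0$, leave the loop.
>    - Draw $r$ independent tests from $U_t$ by calls to $\mathsf{MultiSample}(1_{U_t},1)$. Store them with the descriptions of their terms.
>    - Define $U_{t+1}$ implicitly as the set of $i\in U_t$ that fail more than $r/4$ of these tests.
> 3. Provide query access to $z$, where $z_i=18k/a_t$ for $i\in U_t\setminus U_{t+1}$.

**Theorem 4.2** (Quantum Score Overestimates). *Suppose that $k=\lceil128N\rceil\le m$. Algorithm 1 uses $\widetilde O(N\sqrt m)$ queries and $\widetilde O(N^2\sqrt m\,T(k,1/2))$ time. With probability at least $0.99$, it provides query access to a vector $z$ such that*
$$f_i\le z_iF\ \text{ for all }i,\qquad \sum_iz_i\le Z_0:=36k(\log_4m+1).$$
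*Each query to $z$ takes $O(1)$ queries to $\mathcal O_F$ and $\widetilde O(N\,T(k,1/2))$ time.*

The proof is in Appendix D.

## 5. Black-Box Quantum Sparsification

We sample from the overestimates and pass the sample to the classical algorithm.

> **Algorithm 2.** Quantum Sparsification $\mathsf{QSparsify}(\mathcal O_F,\mathcal A,\varepsilon)$
>
> 1. Set $M=\lceil160^2C_0NZ_0\varepsilon^{-2}\log_2^{12}(2m)\rceil$. If $M\ge m$, read the whole input and go to Step 5.
> 2. Set $z\leftarrow\mathsf{QSO}(\mathcal O_F,\mathcal A)$.
> 3. Set $(i_1,\dots,i_M)\leftarrow\mathsf{MultiSample}(z,M)$ and $s\leftarrow\mathsf{SumEstimate}(z,\varepsilon/4)$.
> 4. Form the list of terms $f_{i_j}$ with weights $s/(Mz_{i_j})$.
> 5. Run $\mathcal A$ on the list with accuracy $\varepsilon/4$, and return the result.

**Theorem 5.1** (Black-Box Quantum Sparsification). *Let $\mathcal A$ be as in Definition 4.1, and let $\varepsilon\le1/2$. With probability at least $2/3$, Algorithm 2 outputs an $\varepsilon$-sparsifier of size at most $16N/\varepsilon^2$. It uses $\widetilde O(N\sqrt m/\varepsilon)$ queries and runs in time*
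$$\widetilde O\Big(\frac{N^2\sqrt m}{\varepsilon}\;T\big(\lceil128N\rceil,\tfrac12\big)\Big)+T\Big(\widetilde O\big(N^2/\varepsilon^2\big),\tfrac\varepsilon4\Big).$$

The proof is in Appendix D.

*Remark 5.2.* The dependence on $m$ is optimal up to logarithmic factors for every class with a nonzero member. Indeed, finding a single nonzero term among zero terms takes $\Omega(\sqrt m)$ quantum queries and $\Omega(m)$ classical queries. We do not claim that the dependence on $N$ is optimal. For graphs and undirected hypergraphs, the specialized algorithms are faster.

## 6. Applications

**Quantum speedups.** Polynomial-time classical algorithms that succeed with high probability are known in the following settings.

- For spectral sparsification of directed hypergraphs on $n$ vertices, the size is $\widetilde O(n^2/\varepsilon^2)$ (Oko et al., 2023).
- For the quotients (complements of flats) of a weighted matroid of rank $n$, the size is $\widetilde O(n/\varepsilon^2)$ (Quanrud, 2024). This includes linear codes of dimension $n$.
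- For sums of nonnegative submodular functions on $n$ elements, the size is $O(n^2\log n/\varepsilon^2)$ (Bao et al., 2026).

Theorem 5.1 applies to each of these algorithms.

**Corollary 6.1.** *In each of these settings, suppose that the $m$ terms have descriptions of length $\operatorname{poly}(n,\log m)$. Then a bounded-error quantum algorithm finds a sparsifier of the stated size in time $\widetilde O(\sqrt m)\cdot\operatorname{poly}(n,1/\varepsilon)$.*

**Scores for constraint satisfaction.** Brakensiek and Guruswami (2025) proved that weighted instances of any CSP have sparsifiers of size $\widetilde O(\mathrm{CL}/\varepsilon^2)$. Here $\mathrm{CL}$ is the chain length of the CSP on $n$ variables, which is also a lower bound on the worst-case size. Corollary 3.3 turns their theorem into a one-step sampling rule.

**Corollary 6.2.** *Every weighted CSP instance whose value is not identically zero has a multiset of $\widetilde O(\mathrm{CL})$ assignments with the following property. Choose one of these assignments uniformly, and then choose a constraint that it satisfies, with probability proportional to its weight. After reweighting, $\widetilde O(\mathrm{CL}/\varepsilon^2)$ independent repetitions give an $\varepsilon$-sparsifier with probability at least $0.9$.*

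## 7. Conclusion and Future Works

We have shown that sparsifiers of size $N/\delta^2$ can always be matched, up to logarithmic factors, by independent sampling from a linear score. We have also shown that every efficient algorithm for such sparsifiers has a quantum version that is quadratically faster in the number of terms. Several questions remain.

- For which classes can $\varphi$ be evaluated efficiently from a coarse sparsifier? For these, the sampling stage needs only $\widetilde O(\sqrt{mN}/\varepsilon)$ evaluations.
- Can the factor $\log^{12}(N/\varepsilon)$ be reduced to a single logarithm? The coupon collector problem shows that one is necessary.
- Is there an analogue of Theorem 3.1 for online sparsification, where $\Phi$ changes as terms arrive?

## A. Useful Properties of Gaussian and Rademacher Sums

We collect the known results used below. Here $\|\cdot\|$ is any seminorm. Statements about norms extend to seminorms by passing to the quotient by the kernel.

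**Lemma A.1** (Anderson, 1955). *A symmetric convex set has standard Gaussian measure at least that of any of its translates. If $AA^\top\preceq BB^\top$, then $\mathbb E\|Ag\|\le\mathbb E\|Bg\|$.*

**Lemma A.2** (Ledoux and Talagrand, 1991, Chapters 4 and 6). *Let $S=\sum_j\sigma_jv_j$ for fixed vectors $v_j$.*

1. *We have $\mathbb E\|S\|\le\sqrt{\pi/2}\;\mathbb E\|\sum_jg_jv_j\|$.*
2. *(Contraction.) If $|a_j|\le1$ for all $j$, then $\mathbb E\|\sum_j\sigma_ja_jv_j\|\le\mathbb E\|S\|$.*
3. *(Kahane.) For $u\ge1$, we have $\Pr[\|S\|>C\sqrt u\;\mathbb E\|S\|]\le e^{-u}$.*
4. *(Symmetrization.) If $Y_j$ are independent integrable random vectors and $\bar Y_j=Y_j-\mathbb EY_j$, then*
$$\tfrac12\,\mathbb E\Big\|\sum_j\sigma_j\bar Y_j\Big\|\le\mathbb E\Big\|\sum_j\bar Y_j\Big\|\le2\,\mathbb E\Big\|\sum_j\sigma_jY_j\Big\|.$$

**Lemma A.3** (Maurey, 1991). *For a closed set $B\subseteq\mathbb R^d$ and the Euclidean distance,*
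$$\mathbb E\exp\big(\operatorname{dist}(g,B)^2/4\big)\le1/\Pr[g\in B].$$

**Lemma A.4** ($K$-convexity; Pisier, 1989, Chapter 2). *Let $\xi:\mathbb R^d\to\mathbb R^d$ be square integrable for the Gaussian measure, and let $A=\mathbb E[\xi(g)g^\top]$. Then*
$$\mathbb E\|Ag\|\le C\log(2d)\,\big(\mathbb E\|\xi(g)\|^2\big)^{1/2}.$$

**Lemma A.5** (Reweighting; Cohen et al., 2015, Lemma 1). *Let $V\subseteq\mathbb R^k$ be a subspace of dimension $d$, and let $\alpha>0$. There is a diagonal matrix $\Theta$ with diagonal entries in $[0,1]$, at most $d/\alpha$ of which differ from $1$, such that every diagonal entry of $P_{\Theta V}$ is at most $\alpha$.*

Cohen et al. state the last lemma for the leverage scores of a matrix. These are the diagonal entries of the projection onto its column space.

## B. Proof of Theorem 3.1

Throughout, $\mathcal C$ is $(N,M)$-sparsifiable. We call an integer *dyadic* if it is a power of two. There are exactly $L$ dyadic integers in $[1,M]$.

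### B.1. Half of every list can be signed at random

Fix $h_1,\dots,h_k\in\mathcal C$ with $k\le M$ and nonzero sum $H$. Define a seminorm on $\mathbb R^k$ by
$$\|y\|:=\Big\|\sum_jy_jh_j\Big\|_H.$$
Since the terms are nonnegative, $\|y\|\le\|y\|_\infty$.

The next lemma is the only place in the proof of Theorem 3.1 where sparsifiers are used.

**Lemma B.1** (Covering). *For $1/M\le\delta\le1/2$, the cube $[-1,1]^k$ is covered by at most $\exp(C_1NL/\delta^2)$ balls of radius $3\delta$ in this seminorm.*

*Proof.* Let $s=\lfloor N/\delta^2\rfloor$ and $y\in[-1,1]^k$. The functions $(1+y_j)h_j$ belong to $\mathcal C$, and their sum is at most $2H$. A $\delta$-sparsifier of this list gives a vector $u\in\mathbb R^k$ with at most $s$ nonzero entries such that $\|\mathbf 1+y-u\|\le2\delta$. In particular, $\|u\|\le3$.

There are at most $(k+1)^s$ possible supports. For each support, the standard volume argument covers the vectors of seminorm at most $3$ by $(1+6/\delta)^s$ balls of radius $\delta$. Translate all these balls by $-\mathbf 1$ and enlarge their radius to $3\delta$. They now cover the cube, and their number is at most $((M+1)(6M+1))^s\le e^{C_1sL}$. ∎

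**Lemma B.2** (Large Subspace). *Let $\nu$ be a seminorm on $\mathbb R^d$ with $\Pr[\nu(g)\le a]\ge e^{-b}$. There is a subspace $W$ of codimension at most $16b$ such that $\mathbb E\,\nu(P_Wg)\le Ca\log(2d)$.*

*Proof.* Let $\xi(g)$ be the point of $\{\nu\le a\}$ nearest to $g$ in Euclidean distance. Lemma A.3 and Jensen's inequality give $\mathbb E\|g-\xi(g)\|_2^2\le4b$.

Put $A=\mathbb E[\xi(g)g^\top]$, so that $I-A=\mathbb E[(g-\xi(g))g^\top]$. The coordinates of $g$ are orthonormal in $L_2$, so Bessel's inequality shows that the squared Frobenius norm of $I-A$ is at most $4b$. Hence at most $16b$ singular values of $I-A$ exceed $1/2$. It follows that $\|Av\|_2\ge\|v\|_2/2$ on a subspace of codimension at most $16b$, so at least $d-16b$ singular values of $A$ are at least $1/2$.

Let $W$ be the span of the corresponding left singular vectors. Then $P_W\preceq4AA^\top$. Since $\nu(\xi(g))\le a$, Lemmas A.1 and A.4 give
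$$\mathbb E\,\nu(P_Wg)\le2\,\mathbb E\,\nu(Ag)\le Ca\log(2d).\qquad∎$$

**Proposition B.3.** *There is a set $J\subseteq[k]$ with $|J|\ge k/2$ such that*
$$\mathbb E\Big\|\sum_{j\in J}\sigma_jh_j\Big\|_H\le CL^{7/2}\sqrt{N/k}.$$

*Proof.* We maintain a diagonal matrix $\Omega$ with diagonal entries in $[0,1]$ and a subspace $V\subseteq\mathbb R^k$, and we track
$$e(\Omega,V):=\mathbb E\|\Omega P_{V^\perp}g\|.$$
Initially $\Omega=I$ and $V=\mathbb R^k$, so $e=0$. Suppose that $d=\dim V\ge1$. One round consists of two steps.

*Step 1: spreading out $V$.* Apply Lemma A.5 with $\alpha=2Ld/k$. The resulting matrix $\Theta$ has at most $k/(2L)$ diagonal entries different from $1$. Put $V'=\Theta V$ and $\Omega'=\Omega\Theta$.

If $y\perp V'$ and $v\in V$, then $\langle\Theta y,v\rangle=\langle y,\Theta v\rangle=0$. Thus the positive semidefinite matrix $\Theta P_{V'^\perp}\Theta$ has its range in $V^\perp$. Its operator norm is at most $1$, so it is dominated by $P_{V^\perp}$. Lemma A.1 gives
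$$e(\Omega',V')\le e(\Omega,V).\tag{2}$$

*Step 2: halving the dimension.* Let $\nu(v)=\|\Omega'v\|$ for $v\in V'$, and let $g'=P_{V'}g$. Set
$$\rho=2\sqrt{\alpha L},\qquad\delta=\sqrt{64C_1NL/d}.$$
Each coordinate of $g'$ has variance at most $\alpha$. Hence $\mathbb E\|g'\|_\infty\le\rho$ and $\Pr[\|g'\|_\infty>\rho]\le2ke^{-2L}\le1/2$. We claim that there is a subspace $W\subseteq V'$ with
$$\dim V'-\dim W\le d/2,\qquad\mathbb E\,\nu(P_Wg)\le CL\delta\rho.\tag{3}$$

If $\delta>1/2$ or $V'=\{0\}$, take $W=V'$ and use $\nu(v)\le\|v\|_\infty$.

Otherwise $1/M\le\delta\le1/2$ and $d\ge64$. The vector $\Omega'g'/\rho$ lies in the cube with probability at least $1/2$. By Lemma B.1, it lies in one fixed ball of radius $3\delta$ with probability at least $\frac12e^{-d/64}\ge e^{-d/32}$. Any two vectors of $V'$ that are mapped into this ball are at $\nu$-distance at most $6\delta\rho$. They therefore all lie in one translate of $\{v\in V':\nu(v)\le6\delta\rho\}$. Lemma A.1, applied inside $V'$, gives
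$$\Pr[\nu(g')\le6\delta\rho]\ge e^{-d/32}.$$
Lemma B.2 now proves (3).

Let $V''$ be the orthogonal complement of $W$ in $V'$. Then $\dim V''\le d/2$ and $P_{V''^\perp}=P_{V'^\perp}+P_W$. By (2) and (3),
$$e(\Omega',V'')\le e(\Omega,V)+CL\delta\rho\le e(\Omega,V)+CL^{5/2}\sqrt{N/k},$$
because $d$ cancels in the product $\delta\rho$. We continue with $(\Omega',V'')$.

Since $2^L>k$, we reach $V=\{0\}$ within $L$ rounds. At that point $\mathbb E\|\Omega g\|\le CL^{7/2}\sqrt{N/k}$, and the set $J=\{j:\Omega_{jj}=1\}$ has at least $k/2$ elements. The coordinate projection onto $J$ is dominated by $\Omega^2$. Lemmas A.1 and A.2(1) finish the proof. ∎

### B.2. Bad lists cannot be spread thinly

From now on $\Phi$ is fixed. The next definition describes a list in which every term contributes to a large signed sum.

**Definition B.4** (Witnessed List). A list $h_1,\dots,h_t\in\mathcal C$ with $\sum_jh_j\le\Phi$ is *$\theta$-witnessed* if there is a finitely supported random triple $(\sigma,x,\zeta)$ such that $\sigma$ is uniform on $\{\pm1\}^t$, $\Phi(x)>0$, $\zeta\in\{\pm1\}$, and
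$$\mathbb E\Big[\zeta\,\sigma_j\,\frac{h_j(x)}{\Phi(x)}\Big]\ge\frac\theta t\qquad\text{for every }j\in[t].$$
The three components of the triple may depend on each other.

Put $\theta_K:=C_2L^4\sqrt{N/K}$, where $C_2$ is a sufficiently large absolute constant.

**Proposition B.5.** *Let $t\le K\le M$ be dyadic. No finitely supported distribution over $\theta_K$-witnessed lists of length $t$ satisfies*
$$\mathbb E\sum_{j=1}^th_j\le\frac tK\,\Phi.\tag{4}$$
*In particular, there is no $\theta_t$-witnessed list of length $t$.*

*Proof.* Suppose that such a distribution exists, and fix a witness for each list in its support. Draw $R=K/t$ independent lists $(h_{a,j})_{j\in[t]}$, for $a\in[R]$. Let $H$ be the sum of all $K$ terms.

Apply Proposition B.3 to the concatenated list, and let $J_a\subseteq[t]$ be the part of the resulting set that lies in list $a$. Then
$$\frac1R\sum_{a=1}^R\frac{|J_a|}t\ge\frac12.\tag{5}$$

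Condition on the $R$ lists. Let $(\sigma,x_a,\zeta)$ be the witness of list $a$, and put $S_a=\sum_{j\in J_a}\sigma_jh_{a,j}$. By contraction, $\mathbb E\|S_a\|_H\le CL^{7/2}\sqrt{N/K}$. Lemma A.2(3) with $u=L$ then gives
$$\Pr[\|S_a\|_H>D]\le1/M,\qquad\text{where }D:=C_3L^4\sqrt{N/K}$$
and $C_3$ does not depend on $C_2$.

If $\|S_a\|_H\le D$, then $|S_a(x_a)|\le D\,H(x_a)$. In every case $|S_a(x_a)|\le\Phi(x_a)$. Summing the witness inequalities over $j\in J_a$, we obtain
$$\theta_K\frac{|J_a|}t\le\mathbb E\Big[\zeta\,\frac{S_a(x_a)}{\Phi(x_a)}\Big]\le D\;\mathbb E\Big[\frac{H(x_a)}{\Phi(x_a)}\Big]+\frac1M.\tag{6}$$

Now average over the $R$ lists as well. List $a$ contributes at most $1$ to $H(x_a)/\Phi(x_a)$. Every other list is independent of $x_a$, so by (4) it contributes at most $t/K$ in expectation. Hence $\mathbb E[H(x_a)/\Phi(x_a)]\le2$.

Averaging (6) over $a$ and using (5) gives $\theta_K/2\le2D+1/M\le3D$. This is false if $C_2>6C_3$.

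For the last statement, take $K=t$. Then a single witnessed list would satisfy (4). ∎

**Proposition B.6.** *For dyadic $t\le K\le M$, there is a $\Phi$-average $\varphi_{t,K}$ such that every $\theta_K$-witnessed list of length $t$ satisfies*
$$\varphi_{t,K}\Big(\sum_jh_j\Big)\ge t/K.$$

*Proof.* Let $\mathcal B\subseteq Y_\Phi$ be the convex hull of the sums of these lists. If $\mathcal B$ is empty, take $h\mapsto h(x)/\Phi(x)$ for any $x$ with $\Phi(x)>0$.

Otherwise, Proposition B.5 shows that $\mathcal B$ is disjoint from the open convex set
$$\mathcal U=\Big\{h\in Y_\Phi:\ \sup_{x:\,\Phi(x)>0}\frac{h(x)}{\Phi(x)}<\frac tK\Big\}.$$
The Hahn–Banach theorem gives a nonzero linear functional $\psi$ with $\sup_{\mathcal U}\psi\le\inf_{\mathcal B}\psi$.

Subtracting a nonnegative function from a member of $\mathcal U$ keeps it in $\mathcal U$. As $\psi$ is bounded above on $\mathcal U$, it must be nonnegative on nonnegative functions. Consequently $|\psi(h)|\le\|h\|_\Phi\,\psi(\Phi)$, and so $\psi(\Phi)>0$.

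Set $\varphi_{t,K}=\psi/\psi(\Phi)$. Since $a\Phi\in\mathcal U$ for every $a<t/K$, this functional is at least $t/K$ on $\mathcal B$. ∎

### B.3. The functional

*Proof of Theorem 3.1.* Let $\varphi$ be the arithmetic mean of the functionals $\varphi_{t,K}$ over all dyadic pairs $t\le K\le M$. It is a $\Phi$-average, and $\varphi_{t,K}(h)\le L^2\varphi(h)$ for every $h\ge0$ in $Y_\Phi$.

Let $h_1,\dots,h_k$ and $\eta$ be as in the theorem. Every signed sum has norm at most $1$, so we may assume that $L^2\eta<1$. Choose a dyadic $K$ with
$$K<\frac1{L^2\eta}\le2K.$$
Since $\eta\ge1/M$, we have $K\le M$.

For each $\sigma\in\{\pm1\}^k$, choose a point $x(\sigma)$ with $\Phi(x(\sigma))>0$ and a sign $\zeta(\sigma)$ such that
$$\zeta(\sigma)\sum_j\sigma_j\frac{h_j(x(\sigma))}{\Phi(x(\sigma))}\ge\frac12\Big\|\sum_j\sigma_jh_j\Big\|_\Phi.$$
Define
$$c_j=\mathbb E_\sigma\Big[\zeta(\sigma)\,\sigma_j\,\frac{h_j(x(\sigma))}{\Phi(x(\sigma))}\Big],$$
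and order the terms so that $c_1\ge\dots\ge c_k$.

We claim that $c_t<\theta_K/t$ for every dyadic $t\le k$. Otherwise $h_1,\dots,h_t$ is $\theta_K$-witnessed, by the triple $((\sigma_1,\dots,\sigma_t),x(\sigma),\zeta(\sigma))$. If $t>K$, then $\theta_K\ge\theta_t$, and this contradicts the last statement of Proposition B.5. If $t\le K$, then Proposition B.6 gives the contradiction
$$\frac tK\le\varphi_{t,K}\Big(\sum_{j\le t}h_j\Big)\le L^2t\eta<\frac tK.$$

By the claim, for each dyadic $t$ the indices $t\le j<2t$ contribute at most $\theta_K$ to $\sum_jc_j$. Therefore
$$\mathbb E\Big\|\sum_j\sigma_jh_j\Big\|_\Phi\le2\sum_jc_j\le2L\theta_K\le2C_2L^5\sqrt{2NL^2\eta}.$$
This is $\sqrt{\Lambda\eta}$ for $C_0=8C_2^2$. ∎

## C. Proofs of Theorem 3.2, Corollary 3.3 and Theorem 3.4

We first show that the functional controls the norm of each single term.

**Proposition C.1.** *If $M>\Lambda$, the functional of Theorem 3.1 satisfies $\|f\|_\Phi\le\Lambda\,\varphi(f)$ for all $f\in\mathcal C\cap Y_\Phi$.*

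*Proof.* By scaling, assume that $\|f\|_\Phi=1$. Apply Theorem 3.1 to the one-term list $f$ with $\eta=\max\{\varphi(f),1/M\}$. It gives $\eta\ge1/\Lambda>1/M$, and hence $\varphi(f)\ge1/\Lambda$. ∎

*Proof of Theorem 3.2.* By Proposition C.1, every nonzero term has $z_i>0$. Hence $\mathbb E\widehat F=F$. The sampled terms $h_j=f_{i_j}/(Mp_{i_j})$ belong to $\mathcal C$, sum to $\widehat F$, and satisfy $\varphi(h_j)\le Z/M$.

Put $\beta=\sqrt{\Lambda Z/M}\le1/4$. For a fixed sample, divide all terms by $\max\{1,\|\widehat F\|_\Phi\}$ and apply Theorem 3.1 with $\eta=Z/M$. This gives
$$\mathbb E_\sigma\Big\|\sum_j\sigma_jh_j\Big\|_\Phi\le\beta\max\{1,\|\widehat F\|_\Phi\}\le\beta\big(1+\|\widehat F-F\|_\Phi\big).$$
The quantity $\tau=\mathbb E\|\widehat F-F\|_\Phi$ is finite, and symmetrization gives $\tau\le2\beta(1+\tau)$. Since $2\beta\le1/2$, we conclude that $\tau\le4\beta$. ∎

*Proof of Corollary 3.3.* Take $\Phi=F$ and ignore the zero terms. By Proposition C.1, each $\varphi(f_i)$ is positive.

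Apply (1) to linear combinations of the $f_i$. It shows that no hyperplane strictly separates the vector $(\varphi(f_i))_i$ from the vectors $(f_i(x)/F(x))_i$. The former therefore lies in the closed convex hull of the latter. So there is a finitely supported distribution $\pi$ with
$$\mathbb E_{x\sim\pi}\big[f_i(x)/F(x)\big]\ge\varphi(f_i)/2\qquad\text{for all }i.$$

Draw $x_1,\dots,x_q$ independently from $\pi$. By Proposition C.1, the ratio $f_i(x)/F(x)$ lies in $[0,\Lambda\varphi(f_i)]$. The Chernoff bound gives
$$\Pr\big[p_i<\varphi(f_i)/4\big]\le e^{-q/(16\Lambda)}\le\frac1{2m}.$$
Thus some choice of points satisfies $4p_i\ge\varphi(f_i)$ for all $i$. The $p_i$ sum to $1$. Theorem 3.2, with $z_i=4p_i$ and $Z=4$, bounds the expected error by $\varepsilon/10$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.4.* The upper bound is Theorem 3.2 with $\Phi=F$, $z_i=\varphi(f_i)$ and $Z=1$.

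For the lower bound, put $\gamma=\operatorname{err}_{\mathcal C}(M)+M^{-1/2}$. Consider a list of $k\le M$ nonzero terms with sum $F$, and choose $p$ with expected error at most $\gamma$.

Let $S_i=\sum_{j:\,i_j=i}\sigma_j$ and $\mu_i=Mp_i$. By the left inequality of Lemma A.2(4) and the bound $\mathbb E|\sum_j\sigma_j|\le\sqrt M$,
$$\mathbb E\Big\|\sum_i\frac{S_i}{\mu_i}f_i\Big\|_F\le2\gamma+M^{-1/2}\le3\gamma.$$
We have $\mathbb ES_i^2=\mu_i$ and $\mathbb ES_i^4\le3\mu_i^2+\mu_i$. Hölder's inequality therefore gives $\mathbb E|S_i|\ge\mu_i/\sqrt{3\mu_i+1}$. The set $J=\{i:p_i\le2/k\}$ has at least $k/2$ elements, and every $i\in J$ satisfies
$$\mathbb E|S_i|/\mu_i\ge\sqrt{k/(7M)}.$$

Given the sampled indices, the $S_i$ are independent and symmetric. So $(S_i)_i$ has the same law as $(\sigma_i'|S_i|)_i$, where the $\sigma'_i$ are fresh signs. Jensen's inequality and contraction yield
$$\mathbb E\Big\|\sum_{i\in J}\sigma_i'f_i\Big\|_F\le8\gamma\sqrt{M/k}.$$

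Fix signs that achieve this bound. After negating all of them if necessary, at least half of them equal $-1$. Give weight $1+\sigma'_i$ to each $i\in J$ and weight $1$ to the other terms. This is a sparsifier of size at most $3k/4$ with error at most $8\gamma\sqrt{M/k}$.

Given $\delta\le1/2$, repeat this step while the list has more than $s=120^2\gamma^2M/\delta^2$ terms. The errors of the steps sum to at most
$$8\gamma\sqrt{M/s}\,\sum_{j\ge0}(3/4)^{j/2}\le60\gamma\sqrt{M/s}=\delta/2,$$
so their composition is a $\delta$-sparsifier of size at most $s$. Hence $N_{\mathcal C}(M)\le120^2\gamma^2M$, which is the claimed bound. ∎

## D. Proofs of Theorems 4.2 and 5.1

**Proposition D.1.** *The procedure $\mathsf{Certify}(h_1,\dots,h_k)$ calls $\mathcal A$ at most $k$ times and always returns a set $I$ with $|I|\le4N$. If all calls succeed, then*
$$h_j\le6\sum_{l\ne j}h_l\qquad\text{for every }j\notin I.$$

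*Proof.* The first two claims follow from the definition. Suppose that all calls succeed, and write $H_R=\sum_{l\in R}h_l$.

If $j$ is removed from $R$, then $3h_j\le w_jh_j\le\frac32H_R$. Hence $h_j\le H_R-h_j$.

If $j$ is still in $R$ at the end and $j\notin I$, then all final weights are below $3$. Hence
$$h_j\le H_R\le2\sum_{l\in I}w_lh_l\le6\sum_{l\in I}h_l.\qquad∎$$

*Proof of Theorem 4.2.* We make the total failure probability of the quantum subroutines at most $10^{-3}$, and we analyze the algorithm with ideal subroutines.

Fix a round $t$ and condition on the earlier rounds. Let $q(i)$ be the probability that $i$ fails a test drawn from $U_t$. If $i$ is itself uniform in $U_t$, then the list given to $\mathsf{Certify}$ is independent of the position $j$. Therefore
$$\frac1{|U_t|}\sum_{i\in U_t}q(i)\le\frac{4N}k\le\frac1{32}.$$
In particular, at least three quarters of the indices in $U_t$ have $q(i)\le1/8$.

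By Hoeffding's inequality, the fraction of the $r$ tests that $i$ fails is within $1/8$ of $q(i)$, except with probability $2e^{-r/32}\le2(2m)^{-4}$. We take a union bound over all indices and rounds, and assume that all these estimates hold. Then $|U_{t+1}|\le|U_t|/4$, so every index receives a score. Moreover, every $i\in U_t\setminus U_{t+1}$ has $q(i)\le3/8$.

Fix such an index $i$, and consider a fresh test. Some call to $\mathcal A$ fails with probability at most $10^{-4}k/N\le1/8$. So, with probability at least $1/2$, the index $i$ passes and all calls succeed. In that event, Proposition D.1 bounds $f_i$ by six times the sum of the other $k-1$ terms. Taking expectations at each point of $X$, we obtain
$$\frac12f_i\le\frac{6(k-1)}{|U_t|}\sum_{l\in U_t}f_l\le\frac{6k}{|U_t|}F.$$
Since $|U_t|/2\le a_t\le3|U_t|/2$, we have $12k/|U_t|\le z_i\le36k/|U_t|$. Thus $f_i\le z_iF$, and each round contributes at most $36k$ to $\sum_iz_i$.

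It remains to bound the cost. To evaluate $z_i$ or $1_{U_t}(i)$, we query $f_i$, run the $O(\log^2m)$ stored tests reversibly, copy the answer and uncompute. This takes $O(1)$ queries and $O(k\log^2m)$ runs of $\mathcal A$. The algorithm makes $\widetilde O(N)$ calls to the quantum subroutines, and each call uses $\widetilde O(\sqrt m)$ such evaluations. ∎

*Proof of Theorem 5.1.* We have $M=\widetilde O(N^2/\varepsilon^2)$. If $M\ge m$, the algorithm makes $m\le\sqrt{mM}$ queries and one call to $\mathcal A$, so the theorem holds. Otherwise $k\le M<m$, and Theorem 4.2 applies.

Correctness is immediate if $F=0$, so assume that $F\ne0$. The class is $(N,M)$-sparsifiable. Let $\varphi$ be the functional of Theorem 3.1 for $\Phi=F$. If Algorithm 1 succeeds, then (1) gives $z_i\ge\|f_i\|_F\ge\varphi(f_i)$.

By the choice of $M$, we have $\sqrt{\Lambda Z_0/M}\le\varepsilon/160$. Theorem 3.2 and Markov's inequality show that $\|\widehat F-F\|_F\le\varepsilon/4$ with probability at least $0.9$.

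The sum of the list in Step 4 is $\widehat F$ multiplied by $s/\sum_iz_i$, and this factor lies in $[1-\varepsilon/4,\,1+\varepsilon/4]$. Step 5 introduces one more factor in this range and leaves at most $16N/\varepsilon^2$ terms. Since $(1+\varepsilon/4)^3\le1+\varepsilon$ and $(1-\varepsilon/4)^3\ge1-\varepsilon$, the output is an $\varepsilon$-sparsifier. The failure probabilities add up to less than $1/3$.

Steps 3 and 4 use
$$\widetilde O\big(\sqrt{mM}+\sqrt m/\varepsilon\big)=\widetilde O\big(N\sqrt m/\varepsilon\big)$$
evaluations of $z$. Each takes $O(1)$ queries and $\widetilde O(N\,T(k,1/2))$ time. Adding the costs of Steps 2 and 5 gives the stated bounds. ∎
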